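# Parameter-Free Batch Expansion: The Price of Not Knowing the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-Expansion Training runs a black-box optimizer on growing prefixes of a shuffled dataset. Its guarantee of roughly $\kappa/\epsilon$ data accesses requires the optimizer's convergence constant $\kappa$ as an input, and its parameter-free version has no guarantee. We determine what it costs not to know $\kappa$. When the target is the statistical accuracy of the dataset, the cost is a factor $\Theta(\log\log\kappa)$: a one-line stopping test achieves it, and no rule with growing batches does better. When the target is not known in advance, deterministic expanding rules based on objective values need $\Theta(\kappa^2/\epsilon)$ accesses. The cost disappears if the batch may shrink, and we obtain expected error $O(\kappa/t)$ at every time $t$ with no parameters at all. We also find the tight trade-off between the cost and the number of times the batch shrinks.

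## 1 Introduction

A method that trains on a growing dataset makes two kinds of decisions: how to improve the model on the current batch, and when to move to a larger one. Batch-Expansion Training (BET), due to Dereziński, Mahajan, Keerthi, Vishwanathan and Weimer [1], leaves the first to an arbitrary linearly convergent optimizer. Suppose that each update removes a $1/\kappa$ fraction of the error. They show that doubling the batch every $O(\kappa)$ updates reaches error $\epsilon$ on a $\lambda$-strongly convex objective, with probability $1-\delta$, in

$$O\Big(\frac{\kappa}{\lambda\epsilon}\big(\log\log(1/\epsilon)+\log(1/\delta)\big)\Big)\tag{1}$$

data accesses. This avoids the factor $\log(1/\epsilon)$ paid by full-batch training.

For a method such as L-BFGS, however, $\kappa$ is unknown. The experiments in [1] therefore use a different algorithm, which races the current batch against the previous one and expands when the larger batch wins. This two-track rule is not analyzed there. Can it, or any other rule, match (1) without being told $\kappa$?

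The difficulty is that a small decrease of the objective is ambiguous. The batch may be solved, or a large error may remain on which the optimizer is slow. Waiting to find out is expensive when $\kappa$ is small. Expanding too early is expensive when $\kappa$ is large, because the remaining work must then be done on large batches.

We show that the two-track rule can lose the whole benefit of expansion, and we replace it with a test that compares the last decrease to the total decrease in the current stage. The best possible overhead is as follows.

| What the rule knows | Batch sizes | Overhead |
|---|---|---|
| the time budget | only grow | $O(1)$ |
| that the target is the dataset's statistical accuracy | only grow | $\Theta(\log\log\kappa)$ |
| neither | only grow | $\Theta(\kappa)$ |
| neither | may shrink | $O(1)$ |

The third row concerns deterministic rules based on objective values, and it allows them to know the scale of the loss.

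## 2 Related Work

The closest work is [1]. Other methods with nested growing samples [2, 3, 4] are built around particular optimizers, and use problem constants or gradient norms to end a stage. Retrospective approximation [5] balances sample sizes against solver tolerances, which the solver must be able to certify. Adaptive sampling tests [6] draw a new batch at each step. We know of no earlier upper or lower bounds on the cost of an unknown black-box rate in batch expansion.

Unknown convergence parameters are commonly handled by restarts or grid search, with logarithmic overhead [7, 8, 9]. The price of adaptivity in stochastic optimization has been studied for unknown distances and Lipschitz constants [10, 11, 12]. Here the unknown is a property of the solver.

Several of our tools are borrowed. Comparing the last decrease with the accumulated decrease follows the truncation test of Nash and Sofer [13]. Spending extra iterations on cheap levels is the principle of cascadic multigrid [14]. Our statistical lemma is a second-moment version of the bounds in [1, 15], proved with an offset argument as in [16].

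## 3 Parameter-Free Expansion

We minimize

$$f(w)=\frac1N\sum_{i=1}^N\phi_i(\langle x_i,w\rangle)+\frac\lambda2\|w\|^2,$$

where $\phi_i$ is convex and $L_i$-Lipschitz. The examples are put in a uniformly random order. Let $f_n$ be the same objective on the first $n$ examples, and write $g_n=f_n-\min f_n$ and $g=g_N$. The statistical scale of the problem is

$$\sigma=\frac1{\lambda N}\sum_{i=1}^N L_i^2\|x_i\|^2 .$$

Under the boundedness assumptions of [1], $\sigma=O(1/\lambda)$. We call $\sigma/N$ the *statistical accuracy* of the dataset. Since $f(0)-f(w)\le\sqrt{\lambda\sigma}\|w\|-\lambda\|w\|^2/2$, we have $g(0)\le\sigma/2$. Throughout, $\log$ is base 2 and $C$ denotes absolute constants.

### 3.1 Two kinds of linear convergence

Let $\kappa\ge2$ be an integer. An optimizer is *stepwise $\kappa$-linear* if for all $w$ and $n$,

$$g_n(\mathrm{Update}(w,n))\le(1-1/\kappa)\,g_n(w).$$

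It is *blockwise $\kappa$-linear* if no update increases $g_n$ and any $\kappa$ consecutive updates on one batch halve it. The first condition is assumed in Section 4 of [1]. The second, weaker one is a monotone version of the definition in Section 3.1 there. They lead to the same complexity when $\kappa$ is known, but to exponentially different overheads when it is not. Optimizers are stepwise linear unless we say otherwise.

### 3.2 Rules and rewinds

A *rule* knows $N$ and initially holds the model $0$. For any model $w$ that it holds and any $n\le N$, it may obtain $\mathrm{Update}(w,n)$ or evaluate $f_n(w)$, at a cost of $n$ data accesses. It sees the resulting models and values, and it may be randomized. Let $\tau_\epsilon$ be the number of accesses spent when it first holds a model with $g(w)\le\epsilon$.

A *rewind* is an update whose batch is smaller than half of the largest batch used in an update since the start, or since the previous rewind. A rule with no rewinds is *expanding*. The factor of one half makes the two-track rule expanding.

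### 3.3 The progress test

Our algorithm runs a single track. It is specified by a threshold function $\theta$.

> **Algorithm 1.** Set $w\leftarrow0$ and $n\leftarrow1$.
>
> 1. While $n<N$:
>    - Repeat $w\leftarrow\mathrm{Update}(w,n)$ until $\Delta\le\theta(n)D$. Here $\Delta$ is the decrease of $f_n$ in the last update and $D$ is its total decrease in this stage.
>    - Set $n\leftarrow\min\{2n,N\}$.
> 2. Continue with updates on the full dataset.

Including evaluations, each update costs at most $3n$ accesses. We use two threshold functions:

$$\theta(n)=\tfrac1{16}e^{-\sqrt{N/n}},\qquad\text{or}\qquad\theta(n)=n/B\ \text{ given a budget of $B$ accesses}.\tag{2}$$

Neither involves $\kappa$, $\lambda$ or $\sigma$. A stage multiplies the error by at most $\kappa\theta(n)$, while its length depends only logarithmically on $1/\theta(n)$. Small batches can therefore afford very strict thresholds. With the first choice, only the last $O(\log\log\kappa)$ stages can end too early.

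### 3.4 Two-track algorithm

In a stage with batch size $n<N$, the two-track rule runs the optimizer from a common model on the batches $n$ and $n/2$, producing $w_s$ and $w'_s$. When time is proportional to batch size, the stage ends at the first $s$ with $f_n(w_{\lfloor s/2\rfloor})<f_n(w'_s)$. The next stage starts from $w_s$.

**Proposition 1.** *Let $2\log N\le\kappa\le N$. There are a dataset with $\lambda=L_i=1$ and $\|x_i\|^2\le2$, and a $\kappa$-linear preconditioned gradient method, on which the two-track rule has $\tau_{\sigma/N}\ge\frac14\kappa N\log(\kappa/128)$ for every order of the data.*

**Proof.** Take $\phi_i(t)=-t$ and $x_i=e_i+\gamma e_0$, with $e_0,\dots,e_N$ orthonormal and $\gamma^2=\kappa/(2N)$. If $\mu_n$ is the mean of the $e_i$ over the first $n$ examples, then $g_n(w)=\frac12\|w-\mu_n-\gamma e_0\|^2$.

Use gradient steps of size $1/\kappa$ in coordinate $0$ and size $1$ in the others. This optimizer is $\kappa$-linear. After $p$ updates, coordinate $0$ contributes the error $E_p=\frac{\gamma^2}2(1-1/\kappa)^{2p}$, and $E_p-E_{p+1}\le1/(2N)$.

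Since $\|\mu_n-\mu_{n/2}\|^2=1/n$, a stage starting from a model with $p$ updates has

$$g_n(w_1)=E_{p+1}<E_{p+2}+\frac1{2n}=g_n(w_2').$$

Every stage thus ends by $s=2$, and the full batch is reached with $p\le2\log N\le\kappa$. Error $\sigma/N\le2/N$ requires $p\ge\frac\kappa4\log(\kappa/8)$, because $(1-1/\kappa)^\kappa\ge1/4$. ∎

For $\kappa=N$ this cost has order $\kappa N\log N$, the same as training with no expansion.

### 3.5 Discussion

The two-track rule can also fail to expand at all. Take $\lambda=1$, $\phi_i(t)=-t$, and gradient descent with step $1/2$. Let $\lceil2\sqrt N\rceil$ examples equal $e_2$ and the rest equal $e_1$. For a fixed initial batch size and large $N$, the first batch is very likely to contain only $e_1$. Both tracks then follow the same sequence, the test never fires, and the error stays above $\sigma/N$. Lemma 3 shows that the progress test always ends its stage.

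## 4 Complexity Analysis

We begin with the setting of the two-track rule, where only $N$ is given.

**Theorem 2.** *With the first threshold in (2), for every $\kappa$ and $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\tau_{\sigma/N}=O\big(\kappa N(1+\log\log\kappa+\log(1/\delta))\big)$$

*with probability at least $1-\delta$.*

At $\epsilon=\sigma/N$ this is the bound (1), with $\log\log\kappa$ in place of $\log\log(1/\epsilon)$. It requires no tuning and only a mean-square bound on the data.

**Proof.** We use two lemmas, proved in Appendix A. The first describes one stage.

**Lemma 3.** *A stage with threshold $\theta$ multiplies $g_n$ by at most $\beta=\min\{1,\kappa\theta\}$ and makes at most $\kappa(2+\ln(2/\beta))$ updates.*

The second says that accuracy, once reached, survives later stages that end too early.

**Lemma 4.** *Consider a run from $w=0$ through the batch sizes $1,2,4,\dots,N$ in which no update increases the current objective. Let $m\in[1,N]$, and suppose that each stage with $n<m$ multiplies $g_n$ by at most $1/16$. Then there is a random variable $Y$ with $\mathbb EY\le C\sigma/m$ such that the current model has $g(w)\le Y$ from the start of the first stage with $n\ge m$ onward.*

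For later use we analyze the threshold $\theta(n)=e^{-\sqrt{N/n}}/(16k)$, where $1\le k\le\kappa$. By Lemma 3, stage $n$ makes $O(\kappa\sqrt{N/n})$ updates. The full batch is therefore reached after $O(\kappa\sum_n\sqrt{Nn})=O(\kappa N)$ accesses.

We have $\kappa\theta(n)\le1/16$ whenever $\sqrt{N/n}\ge\ln(\kappa/k)$. So Lemma 4 applies with

$$m=\max\{1,\;N/(1+\ln(\kappa/k))^2\},$$

and the final stage starts with $\mathbb Eg\le C\sigma/m$. Every $\kappa$ further updates halve the error. After $\kappa\lceil\log(CN/(m\delta))\rceil$ of them, $\mathbb Eg\le\delta\sigma/N$. By Markov's inequality, with probability at least $1-\delta$,

$$\tau_{\sigma/N}\le C\kappa N\big(1+\min\{\log N,\ \log(1+\ln(\kappa/k))\}+\log(1/\delta)\big).\tag{3}$$

Taking $k=1$ proves the theorem. ∎

Knowing the budget instead of the target removes the overhead.

**Theorem 5.** *Run Algorithm 1 with $\theta(n)=n/B$, and stop before the call that would exceed $B$ accesses. The final model satisfies*

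$$\mathbb E\,g(w)=O(\kappa\sigma/B).$$

*Running it successively with $B=1,2,4,\dots$ therefore gives expected error $O(\kappa\sigma/t)$ after $t$ accesses, for every $t\ge1$.*

**Proof.** Let $m'=cB/\kappa$ for a small absolute constant $c\le1/16$. If $m'<1$, apply Lemma 4 with $m=1$.

Otherwise let $m=\min\{m',N\}$. Stages with $n<m$ have $\kappa\theta(n)\le1/16$. By Lemma 3, their total cost is at most

$$\sum_{2^i<m'}3\kappa2^i\Big(2+\ln\frac{2m'}{c\,2^i}\Big)=O\big(c\ln(1/c)\,B\big),$$

which is at most $B/2$ for small $c$. These stages are thus completed, and Lemma 4 gives $\mathbb Eg\le C\sigma/m$. This suffices if $m'\le N$.

If $m'>N$, the remaining budget pays for at least $\lfloor B/(6N)\rfloor\ge B/(12N)$ full-batch updates. They multiply the bound $C\sigma/N$ by at most $e^{-B/(12\kappa N)}\le12\kappa N/B$.

For the last claim, report the result of the run with the largest $B$ such that $2B-1\le t$. That run has finished, and $B>t/4$. ∎

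## 5 Lower Bounds

### 5.1 The price of an unknown rate

For $N,K\ge2$ and an integer $r\ge0$, call $R\ge1$ *achievable* if some rule with at most $r$ rewinds satisfies

$$\Pr[\tau_{\sigma/N}\le R\kappa N]\ge3/4$$

for all datasets of size $N$, all $\kappa\le K$ and all $\kappa$-linear optimizers. The rule may depend on $N$, $K$ and $r$. The *price* is the infimum of the achievable $R$.

**Theorem 6.** *Up to absolute constant factors, the price is*

$$\min\Big\{\log N,\ \log\Big(2+\frac{\log K}{r+1}\Big)\Big\}\quad\text{for stepwise linear optimizers,}$$

$$\min\Big\{\log N,\ 1+\frac{\log K}{r+1}\Big\}\quad\text{for blockwise linear optimizers.}$$

In particular, the factor $\log\log\kappa$ in Theorem 2 is necessary. On large datasets, constant overhead requires order $\log K$ rewinds.

**Proof of the upper bounds.** For stepwise optimizers, (3) describes a pass through the batch sizes with a guess $k\le\kappa$.

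For blockwise optimizers, let the pass make $4k\lceil\sqrt{N/n}\rceil$ updates in each stage $n<N$. These stages cost $O(kN)$, and Lemma 4 applies with $m=\max\{1,Nk^2/\kappa^2\}$. Hence (3) holds with $\log(\kappa/k)$ in place of $\log(1+\ln(\kappa/k))$.

Let $q=\lceil K^{1/(r+1)}\rceil\ge2$. Write the relevant bound, with $\kappa/k$ replaced by $q$ and $\delta=1/4$, as $\rho\kappa N$. For $i=0,\dots,r$, run a pass with guess $q^i$ for at most $\rho q^{i+1}N$ accesses.

If $q^i\le\kappa\le q^{i+1}$, then pass $i$ starts within $2\rho\kappa N$ accesses. With probability at least $3/4$ it succeeds within $\rho\kappa N$ more. Finally, $\log q=O(1+\log K/(r+1))$. ∎

**Proof of the lower bounds.** Suppose $R$ is achievable. We construct $J=4r+2$ increasingly slow instances. Each looks like all slower ones until its own deadline, and meeting two consecutive deadlines forces a rewind. Set

$$c_0=\tfrac1{136},\quad\Lambda=\lceil4R/c_0\rceil,\quad\eta=2^{-\Lambda},\quad M=2^{14}/\eta^2,\quad H=\lceil2RM/c_0\rceil .$$

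Let $k_j=q^j$, where now $q=4^{H+1}$ in the stepwise case and $q=2H$ in the blockwise case. We will derive a contradiction from

$$N\ge M+16\qquad\text{and}\qquad K\ge2q^J.\tag{4}$$

This proves the theorem. Indeed, $M$ and $H$ are $2^{O(R)}$, so if the first condition fails then $R=\Omega(\log N)$. If the second fails, then $\log K/(r+1)=O(\log q)$, which is $2^{O(R)}$ in the stepwise case and $O(R)$ in the blockwise case.

*The datasets.* Let $\lambda=1$ and $w=(y,z)\in\mathbb R^J\times\mathbb R^J$. Put $v_j=\sum_{i\le j}2^{(i-1)/2}e_i$ and $V_j=\|v_j\|^2=2^j-1$. Instance $j$ contains:

- $M$ *slow* examples, with loss $-(32N/M)\min\{\langle v_j,y\rangle,V_j\}$;
- 16 *late* examples, with loss $-(\eta N/16)\langle v_j,z\rangle$;
- $N-M-16$ examples with zero loss.

Its target is $\sigma/N=\eta^2V_j/8$. Each prefix objective has the form

$$f_n(w)=-\nu\min\{\langle v_j,y\rangle,V_j\}-\nu'\langle v_j,z\rangle+\tfrac12\|w\|^2 .$$

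Call a prefix *null* if $\nu=\nu'=0$, and *regular* if $\nu\ge2$ and $\nu'\le1$. The full dataset is regular, with $\nu=32$ and $\nu'=\eta$. On a regular prefix, for $0\le y\le v_j$ coordinatewise and $\ell=\langle v_j,v_j-y\rangle$, we have $\|v_j-y\|^2\le\ell$ and

$$g_n(w)=(\nu-1)\ell+\tfrac12\|v_j-y\|^2+\tfrac12\|z-\nu'v_j\|^2 .\tag{5}$$

*The optimizers.* In instance $j$, consider the lexicographically ordered path

$$y(i,s)=v_i-(1-1/k_i)^s(v_i-v_{i-1}),$$

where $0\le s<Hk_i$ for $1\le i<j$, and $0\le s<\infty$ for $i=j$. A model is *in phase $i$* if $y=y(i,s)$ for some $s$ and $z$ is supported on the first $i$ coordinates. The initial model is in phase 1.

Given such a model and a regular prefix, the optimizer moves $y$ to the next point of the path. If that point has phase $i'$, it also sets $z=\nu'v_{i'}$. In every other case it returns the exact minimizer of $f_n$.

We check that this optimizer is $2k_j$-linear. No term of (5) ever increases, and in phase $j$ each term is multiplied by at most $1-1/k_j$. In the blockwise case this suffices, since the earlier phases have $\sum_{i<j}Hk_i\le k_j$ steps in total.

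In the stepwise case, a step from phase $i<j$ decreases $\ell$ by at least

$$2^{i-1}4^{-H}/k_i\ \ge\ 2^j/k_j\ \ge\ \ell/k_j .$$

Let $Z$ be the contribution to (5) of the first $i$ coordinates of $z$. The other coordinates contribute at most $(V_j-V_i)/2\le\ell/2$, so $g_n(w)\le\nu\ell+Z$. The step removes at least $(\nu-1)\ell/k_j+Z\ge g_n(w)/(2k_j)$, as required.

*The order of the data.* Use the same random order of example types, and the same coins for the rule, in all instances. Let $P_a$ be the position of the $a$-th slow example. Let $\mathcal G$ be the event that:

1. $P_1>c_0N/M$;
2. every late example has position greater than $c_0N$;
3. $P_a\le8aN/M$ for all $a\le M$.

The first two conditions fail with total probability at most $17c_0=1/8$. The spacings $P_a-P_{a-1}$, with $P_0=0$, are exchangeable with mean $(N+1)/(M+1)\le N/M$. Thus $P_a/a$ is a reverse martingale, and by the maximal inequality the third condition fails with probability at most $1/8$. So $\Pr[\mathcal G]\ge3/4$.

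On $\mathcal G$, a prefix with $a\ge1$ slow examples has $n\le16aN/M$, and hence $\nu\ge2$. A prefix with a late example has $n>c_0N\ge P_1$ and $\nu'\le\eta/c_0\le1$. Every prefix is therefore null or regular. Updates on null prefixes return $0$.

*The runs agree.* Assume $\mathcal G$. The deadline of instance $j$ is $B_j=2Rk_jN$. An update on a regular prefix costs more than $c_0N/M$, so fewer than $Hk_j$ such updates fit within $B_j$. Each advances one position along the path.

By induction on the calls, the runs on instances $j$ and $J$ produce the same models up to cost $B_j$, all in phases at most $j$. They also produce the same objective values, because $\langle v_J,y\rangle=\langle v_j,y\rangle\le V_j$ and $\langle v_J,z\rangle=\langle v_j,z\rangle$ for these models.

*Two successes force a rewind.* Let $\mathcal A_j$ be the event that the rule meets its deadline on instance $j$, and let $t_j$ be the first call that produces a successful model.

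That model has $z_j\ne0$, since otherwise (5) gives $g\ge\eta^22^{j-2}>\eta^2V_j/8$. So it is in phase $j$, and call $t_j$ used a prefix with a late example, which has size greater than $c_0N$. Writing its first component as $y(j,s)$, we also need

$$2^{j-1}4^{-s/k_j}\le\ell\le\eta^22^j/8,$$

which gives $s\ge(\Lambda+1)k_j$.

Now assume $\mathcal G\cap\mathcal A_{j-1}\cap\mathcal A_j$, and view the calls $t_{j-1}$ and $t_j$ in the run on instance $J$. No model of phase $j$ exists at call $t_{j-1}$. Hence at least $(\Lambda+1)k_j$ updates lie in the interval $(t_{j-1},t_j]$. If none is a rewind, each costs more than $c_0N/2$, and together they cost more than $B_j$. So the interval contains a rewind.

These intervals are disjoint for different $j$. Each of the $J-1$ events $\mathcal G\cap\mathcal A_{j-1}\cap\mathcal A_j$ has probability at least $1/4$. The expected number of rewinds on instance $J$ is thus at least $(J-1)/4>r$, a contradiction. ∎

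**Remark.** For $r=0$, the lower bounds hold even if the rule knows $\lambda$ and $\sigma$ and sees the value and gradient of every loss at every model it holds. For $j\in\{1,2\}$, take $y,z$ scalar and use the losses $-(32N/M)\min\{y,j/2\}$ and $-(\eta N/16)z$. Use the path $y(i,s)=(i-(1-1/k_i)^s)/2$, and let each step set $z=\nu'$. Both targets equal $\eta^2/8$, and with $\ell=j/2-y$, equation (5) becomes

$$g_n(w)=(\nu-j/2)\ell+\tfrac12\ell^2+\tfrac12(z-\nu')^2.$$

The contraction check is the same, and success still requires $z\neq0$ and $(\Lambda+1)k_j$ steps in phase $j$. The two instances have identical losses on $y<1/2$, where all models lie until the first deadline.

### 5.2 An unknown target

The second part of Theorem 5 serves every target at once, using rewinds. Without them the overhead becomes polynomial. We fix $\lambda=1$ and $\sigma\le2$, so the rule may rely on the scale of the problem.

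**Theorem 7.** *Consider expanding rules on such datasets, with stepwise linear optimizers, and let $A(\kappa)$ be finite for every $\kappa$. Below, $c>0$ depends only on $A(2)$.*

*(a) Suppose the rule is deterministic, bases its decisions only on objective values, and satisfies $\Pr[\tau_\epsilon\le A(\kappa)/\epsilon]\ge3/4$ for all $N,\kappa,\epsilon$. Then $A(\kappa)\ge c\kappa^2$ for all large $\kappa$. Some such rule attains $A(\kappa)=O(\kappa^2)$.*

*(b) Suppose the rule is arbitrary and satisfies $\Pr[\tau_\epsilon>t]\le A(\kappa)/(\epsilon t)$ for all $N,\kappa,\epsilon,t$. Then $A(\kappa)\ge\kappa^{1+c}$ for all large $\kappa$.*

By Markov's inequality, the rewinding rule of Theorem 5 satisfies the guarantee in (b) with $A(\kappa)=O(\kappa)$.

**Proof.** Let $m$ be a power of two and $N=8m$. Take orthonormal vectors $e_1,\dots,e_N,b,h$ and losses $-\langle x_i,w\rangle$. The *base instance* has $x_i=e_i$, prefix minimizers $\mu_n$, and the 2-linear optimizer

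$$U(w,n)=\mu_n+\tfrac12\|w-\mu_n\|\,b .$$

Since $\langle\mu_n,\mu_{n'}\rangle=1/\max\{n,n'\}$, the objective values do not depend on the order of the data. Let $T_n$ be the cost spent on this instance before the first update on a batch larger than $n$, or $\infty$ if there is none.

*The rule must keep expanding.* Let $n\le2m$ be a power of two. Add $2\sqrt n\,h$ to $N/(4n)$ examples, chosen at random independently of everything else. Use $U$ on unmodified prefixes and an exact solver on the others. This instance has $\sigma=2$, and models orthogonal to $h$ have error at least $1/(8n)$.

Conditionally on the base run, the first $n$ examples are unmodified with probability at least $3/4$. In that case the two runs agree up to cost $T_n$. Apply the guarantee with $\epsilon=1/(9n)$. In case (a), $T_n$ is deterministic and we get $T_n\le9nA(2)$. In case (b), we get $\Pr[T_n>t]\le12nA(2)/t$.

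Let $\mathcal E$ be the event that $T_n\le sn$ for all powers of two $n\le2m$. In case (a) it is certain for $s=9A(2)$. In case (b) it has probability at least $1/2$ for $s=24A(2)\log(4m)$.

*Expansion keeps the error on the batch large.* Assume $\mathcal E$. Consider a call $U(w,p_0)$ with $p_0\le m$, and let $n$ be the power of two with $n/2<p_0\le n$. There are no rewinds, so this call is completed by cost $T_{2n}\le2sn$. Up to and including it, at most $8s$ updates use a batch larger than $p_0/2$.

Trace back the updates that produced $w$, with batches $p_1,p_2,\dots$. Stop at the first $p_l\le p_0/2$, or at the initial model, for which we put $p_l=\infty$ and $\mu_\infty=0$. Then $l\le8s$. Since $\|\mu_p-\mu_{p'}\|^2=|1/p-1/p'|$, the definition of $U$ gives

$$\|w-\mu_{p_0}\|^2\ge\sum_{i<l}4^{-i}\Big|\frac1{p_i}-\frac1{p_{i+1}}\Big|\ge\frac{4^{-8s}}{m}.\tag{6}$$

*This error hides a slow direction.* Now take $x_i=e_i+h$, so that $\sigma=2$. Write $w=w^\perp+yh$ and $d=\|w^\perp-\mu_n\|$. Then $g_n(w)=\frac12d^2+\frac12(1-y)^2$.

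The optimizer applies $U$ to $w^\perp$. If this alone does not remove a $1/\kappa$ fraction of $g_n$, it also multiplies $1-y$ by $1-1/\kappa$. It is $\kappa$-linear. It leaves $y=0$ unchanged whenever $d^2\ge4/\kappa$, because then $\frac38d^2\ge(d^2+1)/(2\kappa)$.

Choose the largest $m$ with $4m\cdot4^{8s}\le\kappa$. By (6), on $\mathcal E$ this run agrees with the base run until the first update on a batch larger than $m$. From then on, every update costs more than $m/2$, and at least $3\kappa/4$ updates are needed to reach error $1/16$.

Thus $\tau_{1/16}>\kappa m/4$ on $\mathcal E$, and either guarantee implies $A(\kappa)\ge\kappa m/128$. The chosen $m$ is of order $\kappa$ in case (a), and of order $\kappa^{1/(1+384A(2))}$ in case (b).

*The upper bound in (a).* Modify Algorithm 1 to end stage $n$ when $\Delta\le1/n$. The stage then ends with $g_n\le\kappa/n$. By Lemma 8 of Appendix A with $a=1/2$, it ends with $\mathbb Eg=O(\kappa/n)$. The same lemma and $g(0)\le1$ show that every stage starts with $\mathbb Eg_n=O(\kappa/n)$.

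All updates but the last in a stage gain more than $1/n$, so the expected number of updates per stage is $O(\kappa)$. Completing stage $n$ therefore has expected total cost $O(\kappa n)$.

We may assume $\epsilon<1$. Let $n$ be the first power of two above $C\kappa/\epsilon$. If $n<N$, apply Markov's inequality to the cost and the error at the end of stage $n$. If $n\ge N$, apply it at the start of the final stage, which then needs a further $O(\kappa N(1+\log(n/N)))=O(\kappa n)$ accesses. In both cases the cost is $O(\kappa^2/\epsilon)$ with probability at least $3/4$. ∎

## 6 Conclusions

Batch expansion can be made parameter-free, but a commitment to growing batches has a cost. It is a factor $\log\log\kappa$ when the target is the statistical accuracy of the dataset, and it can be polynomial when the target is unknown. A known budget or the freedom to shrink the batch removes it.

The lower bounds use adversarial optimizers, so they do not rule out better tests for a particular method. They also use a few examples of large norm, and we have not proved them with $\sigma$ replaced by $\max_iL_i^2\|x_i\|^2/\lambda$. The best exponent in Theorem 7(b) remains open, and the progress test has not been evaluated experimentally.

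## A Proof Details for Theorem 2

### A.1 Proof of Lemma 3

Let $E_s$ be the value of $g_n$ after $s$ updates of the stage, so that $\Delta_s=E_{s-1}-E_s$ and $D_s=E_0-E_s$. Stepwise linearity gives $E_{s-1}\le\kappa\Delta_s$. When the stage ends,

$$E_s\le\kappa\Delta_s\le\kappa\theta D_s\le\kappa\theta E_0,$$

and also $E_s\le E_0$.

For $s_0=\lceil\kappa\ln(2/\beta)\rceil$ we have $E_{s_0}\le\beta E_0/2$, and hence $D_s\ge E_0/2$ for all $s\ge s_0$. The next $\kappa$ decreases sum to at most $E_{s_0}$. One of them is therefore at most $\beta E_0/(2\kappa)\le\theta D_s$. So the stage ends by update $s_0+\kappa\le\kappa(2+\ln(2/\beta))$. ∎

### A.2 Comparing a prefix with the full objective

**Lemma 8.** *For $n\le N$ and $a\in(0,1/2]$, there is a random variable $X\ge0$ with $\mathbb EX\le4\sigma/(an)$ such that, for all $w$,*

$$(1-a)g(w)-X\le g_n(w)\le(1+a)g(w)+X .$$

**Proof.** Let $w^*$ minimize $f$. Put $h_i(v)=\phi_i(\langle x_i,w^*+v\rangle)-\phi_i(\langle x_i,w^*\rangle)$, and let $\bar h$ be the mean of all the $h_i$. With $S$ the set of the first $n$ examples, define

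$$X^\pm=\sup_v\Big[\pm\Big(\frac1n\sum_{i\in S}h_i(v)-\bar h(v)\Big)-\frac{a\lambda}2\|v\|^2\Big]\ge0 .$$

Sampling with replacement can only increase $\mathbb EX^\pm$, as in [17]. To see this, draw independent uniform indices $I_1,\dots,I_n$ and let $S$ be a uniformly random $n$-element set containing them. By symmetry $S$ is uniform, and given $S$ each $I_k$ is uniform on $S$. Jensen's inequality gives the comparison.

We next use the contraction inequality [18]. If $|p_k(v)-p_k(v')|\le|q_k(v)-q_k(v')|$ for all $k,v,v'$, then for independent random signs $\xi_k$ and any function $\psi$,

$$\mathbb E\sup_v\Big[\sum_k\xi_kp_k(v)-\psi(v)\Big]\le\mathbb E\sup_v\Big[\sum_k\xi_kq_k(v)-\psi(v)\Big].$$

Symmetrization followed by this inequality yields

$$\mathbb EX^\pm\le\mathbb E\sup_v\Big[\frac2n\sum_k\xi_kL_{I_k}\langle x_{I_k},v\rangle-\frac{a\lambda}2\|v\|^2\Big]=\frac{2\sigma}{an}.$$

Strong convexity gives $\frac\lambda2\|w-w^*\|^2\le g(w)$. Therefore

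$$(1-a)g(w)-X^-\le f_n(w)-f_n(w^*)\le(1+a)g(w)+X^+ .$$

The left inequality shows that $0\le f_n(w^*)-\min f_n\le X^-$. The lemma follows with $X=X^++X^-$. ∎

### A.3 Proof of Lemma 4

Let $n_i=\min\{2^i,N\}$ for $0\le i\le\lceil\log N\rceil$, and let $u_i$ be the value of $g$ at the start of stage $i$. Let $p$ be the first index with $n_p\ge m$.

For $i<p$, apply Lemma 8 with $a=1/2$ at both ends of the stage:

$$u_{i+1}\le2\Big(\frac{\frac32u_i+X}{16}+X\Big)\le\frac{u_i}4+\frac{17}8X .$$

Thus $\mathbb Eu_{i+1}\le\mathbb Eu_i/4+17\sigma/2^i$. Since $u_0\le\sigma/2$, induction gives $\mathbb Eu_p\le68\sigma/2^p\le68\sigma/m$.

For stage $p+i$, apply Lemma 8 with $a_i=2^{-1-i/2}$, and call the resulting variable $X_i$. Because $n_{p+i}\ge2^{i-1}m$, we have $\mathbb EX_i\le16\cdot2^{-i/2}\sigma/m$. Updates do not increase the current objective, so every model $w$ of this stage satisfies

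$$g(w)\le\frac{(1+a_i)u_{p+i}+2X_i}{1-a_i}\le e^{4a_i}u_{p+i}+4X_i .$$

Since $\sum_ia_i<2$, all these models have error at most $Y=e^8(u_p+4\sum_iX_i)$. Summing the bounds on $\mathbb EX_i$ gives $\mathbb EY\le C\sigma/m$. ∎
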